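# How Much Can Pairwise Gossip Amplify Sampling Error? Sharp Confidence Radii for Decentralized Bandit Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—In decentralized bandit learning with biased observations, each of $M$ servers tracks the average of all local empirical means by pairwise averaging. The confidence radius used with this estimator carries a factor $\sqrt M$. We ask whether averaging can really enlarge sampling error by that much, and whether selection fraction constraints prevent it. We first prove an exact maximal inequality: when a unit mass is spread by any sequence of pairwise averages, the largest masses ever held by $k$ servers sum to at most $2k\binom{2k}{k}4^{-k}\sim2\sqrt{k/\pi}$. A round-robin schedule attains this bound for all $k$ at once. We then determine the worst-case radius of the tracking error under adaptive sampling, up to universal constants. If every server has at least $n$ samples, with $n$ large, and keeps a selection fraction $c$, the radius at confidence $1-\delta$ is $\Theta\big((\sqrt N+\sqrt{\log(N+1)\log(1/\delta)})/\sqrt n\big)$, where $N=\min\{M,\lfloor c^{-2}\rfloor\}$. Finally, when pairs are activated independently at random, the amplification is $O(\log^2M)$ on every graph.**

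***Index Terms*—Multi-agent bandit learning, gossip, adaptive sampling, maximal inequalities.**

## I. Introduction

Edge servers that learn which sensors to use often see biased observations, and they cancel the biases by sharing estimates. In the scheme DESMA of Leng *et al.* [1], one pair of servers averages its estimates in each time slot, and every server adds the latest change in its own empirical mean. Each server must also select each sensor for a minimum fraction of the time.

This estimator comes from Zhu *et al.* [2], as does its confidence radius, whose main term is $\sqrt{2M\log t/n}$ after $n$ samples. Their analysis assumes random pairs and a catch-up rule that keeps all sample counts close. Later work obtains better guarantees by having the agents sample almost in lockstep [3]. However, server-specific selection fractions call for counts that drift apart linearly. General tracking bounds allow unsynchronized inputs, but they depend on how fast the network mixes [4].

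Remark 1 of [1] attributes the factor $\sqrt M$ to pairwise communication. An average never exceeds the larger of its two inputs, so one may suspect that the factor is an artifact. This leads to our question: *how much can pairwise averaging amplify the errors of servers that sample at different times, and what do selection fractions do to this amplification?*

The answer depends on the largest weight that each server ever carries in an averaging process. The closest earlier result is by Gollin *et al.* [5], who bound this weight by $1/(d+1)$ for a vertex at distance $d$ from the source. Each of these bounds is sharp, but on the complete graph they sum to $(M+1)/2$. We find the exact maximum of the sum, which has order $\sqrt M$. Our proof borrows their idea of an induction over all vertex sets and uses a new invariant.

Our extremal schedule is a form of counter-current exchange. Such schedules transfer all but a fraction of about $(\pi k)^{-1/2}$ of the contents of $k$ full tanks to $k$ empty ones [6], [7]. Those results concern the mass held at one moment, whereas we read each server at its own time. Our lower bound also uses the known negative bias of adaptively sampled means [8].

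Our contributions are the following.

- **Exact Maximal Inequality:** We find the largest possible sum of any $k$ peak weights over all schedules (Theorem 1).
- **Optimal Confidence Radius:** We give matching upper and lower bounds for every selection fraction. The term $\sqrt M$ is necessary in the worst case, but it need not multiply $\sqrt{\log(1/\delta)}$, and a selection fraction $c$ caps it at $1/c$ (Theorem 2).
- **Random Activation:** We bound the amplification by $O(\log^2M)$ on every graph, with no synchronization of counts and no dependence on the spectral gap (Theorem 3).

## II. System Model and Problem Formulation

### A. Basic Model

There are $M$ servers. The estimator treats sensors separately, so we fix one sensor and omit its index. After rescaling, the successive observations $Z_{i,1},Z_{i,2},\dots$ of server $i$ are i.i.d. in $[0,1]$ with mean $\mu_i$, independently across servers. The true data rate is $\mu\triangleq\frac1M\sum_i\mu_i$. Logarithms are natural.

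### B. Sampling Decisions

At time $t$, server $i$ has $n_i(t)\ge1$ observations, with empirical mean $\theta_i(t)$. It takes at most one more in slot $t$. The *sampling rule* may use all past observations of all servers, the entire communication schedule, and independent randomness.

### C. Pairwise Communication Setting

A *schedule* is a sequence of matrices $W_t$ that is independent of the observations. Each $W_t$ is either the identity (an idle slot) or $I-\frac12(e_i-e_j)(e_i-e_j)^{\mathsf T}$ for some pair $(i,j)$. The estimates of [1], [2] are initialized to the empirical means and follow

$$\gamma(t+1)=W_t\gamma(t)+\theta(t+1)-\theta(t).\tag{1}$$

Under *random activation*, the $W_t$ are i.i.d. with mean $W$. This includes the uniform choice of an edge of a graph, as in [1]. We write $\lambda_2$ for the second largest eigenvalue of $W$.

### D. Selection Fraction Constraints

We study a fixed time window and relabel it as $[0,T]$. For an integer $n\ge1$ and a fraction $c\in[0,1]$, define the event

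$$\mathcal E\triangleq\{n_i(t)\ge n+\lfloor ct\rfloor\ \text{ for all } i\text{ and }0\le t<T\}.\tag{2}$$

For example, suppose that the virtual queues of [1] enforce fractions of at least $c$ with backlogs at most $Q$. A window that opens at absolute time $t_0\ge(Q+1)/c$ then satisfies (2) with $n=\lfloor ct_0-Q\rfloor$. The case $c=0$ places no constraint on sampling within the window.

### E. Problem Formulation

Fix a server $m$ and let $p(t)\triangleq W_tW_{t+1}\cdots W_{T-1}e_m$, with $p(T)=e_m$. Each $p(t)$ is a probability vector. Unrolling (1) gives

$$\gamma_m(T)=\langle p(0),\gamma(0)\rangle+Y,\qquad Y\triangleq\sum_{t=0}^{T-1}\langle p(t+1),\theta(t+1)-\theta(t)\rangle.\tag{3}$$

The first term is a convex combination of the initial estimates, so it is at least as accurate as the worst of them. All amplification comes from the *tracking error* $Y$.

Our goal is to determine the *optimal radius* $\rho(M,c,n,\delta)$. This is the least $\rho$ such that

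$$\mathbb P(\mathcal E\cap\{|Y|>\rho\})\le\delta$$

for all windows, servers, schedules, sampling rules and observation distributions.

## III. Reformulation and Schedule Design

### A. Problem Reformulation

Read backwards in time, $p$ is a unit mass that starts at $m$ and spreads by pairwise averaging. This is the dual process of Häggström [9]. Server $i$ has the most influence if it samples when $p_i(t)$ is largest. We therefore define its *peak weight*

$$h_i\triangleq\max_{0\le t\le T}p_i(t).$$

Different servers peak at different times, so $\|h\|_1$ can exceed one. We compare $h$ with the sequence

$$a_j\triangleq\binom{2j}{j}4^{-j},\qquad A_k\triangleq\sum_{j=0}^{k-1}a_j=2ka_k,\qquad B_k\triangleq\sum_{j=0}^{k-1}a_j^2.$$

The standard bounds $\frac1{2\sqrt{j+1}}\le a_j\le\frac1{\sqrt{j+1}}$ give $A_k\le2\sqrt k$ and $B_k\le1+\log k$.

### B. An Extremal Schedule

The *round-robin schedule* activates each pair once, in the order

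$$(1,2),(1,3),\dots,(1,M),(2,3),\dots,(M-1,M),$$

and we read the estimate of server $m=M$.

To describe its weights, reverse time and relabel $i\mapsto M+1-i$. The mass then starts at server $1$ and undergoes *sweeps* $l=2,\dots,M$. Sweep $l$ averages the pairs $(1,l),(2,l),\dots,(l-1,l)$ in this order, and sweep $1$ is empty. We use these reversed labels whenever we speak of sweeps.

## IV. Theoretical Analysis

The proofs are given in Appendices A–D.

### A. Exact Bound on Peak Weights

***Theorem* 1.** For every schedule and every set $J$ of $k$ servers,

$$\sum_{i\in J}h_i\le A_k=2k\binom{2k}{k}4^{-k}.\tag{4}$$

Under the round-robin schedule, the peak weights in decreasing order are exactly $a_0,a_1,\dots,a_{M-1}$.

***Remark* 1.** Inequality (4) says that $h$ is weakly majorized by $(a_0,\dots,a_{M-1})$. Hence $\sum_{i\in J}\varphi(h_i)\le\sum_{j<k}\varphi(a_j)$ for every increasing convex $\varphi$. In particular, the maxima over all schedules are

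$$\max\|h\|_1=A_M\sim2\sqrt{M/\pi},\qquad\max\|h\|_2^2=B_M\sim\tfrac1\pi\log M,$$

and $\|h\|_q$ is bounded independently of $M$ exactly when $q>2$.

***Remark* 2.** Theorem 1 is deterministic and applies to arbitrary inputs $\theta$. If each $\theta_i$ has total variation at most one, then $|Y|\le A_M$, and this constant cannot be lowered.

### B. Optimal Radius under Selection Fraction Constraints

Let $N\triangleq\min\{M,\lfloor c^{-2}\rfloor\}$, with $N=M$ when $c=0$.

***Theorem* 2.** Let $\delta\in(0,1)$ and $L\triangleq\log(3/\delta)$.

(a) For every fixed schedule and every sampling rule,

$$\mathbb P\Big(\mathcal E\cap\Big\{|Y|>\frac{\|h\|_1+4\|h\|_2\sqrt L}{\sqrt n}\Big\}\Big)\le\delta.$$

(b) For every $n\ge1$,

$$\rho(M,c,n,\delta)\le\frac4{\sqrt n}\Big(\sqrt N+\sqrt{(5+\log N)L}\Big).$$

(c) If $\delta\le1/30$ and $n$ is large enough in terms of $M$ and $\delta$, then

$$\rho(M,c,n,\delta)\ge\frac1{\sqrt n}\max\Big\{\frac{\sqrt N}{420},\ \frac{\sqrt{\log(N+1)\log(1/\delta)}}{30}\Big\}.$$

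***Remark* 3.** The lower bound needs no observation bias. It uses the round-robin schedule with pauses, during which a server takes more samples if its own empirical mean looks good. Every local mean then has bias $O(1/\sqrt n)$, yet $\gamma_m(T)$ has bias $-\Omega(\sqrt{N/n})$. The bias is downward, which is the harmful direction for an upper confidence bound.

***Remark* 4.** Selection fractions were introduced in [1] to diversify the collected data. Theorem 2 shows that they also protect the estimator. Under a fraction $c$, a network of any size has, up to constants, the radius of an unconstrained network of at most $c^{-2}$ servers.

### C. Random Activation

***Theorem* 3.** Let $\Lambda\triangleq16(1+\log M)^2$. Under random activation, for every window and every integer $l\ge1$,

$$\mathbb E\|h\|_1\le\Lambda,\qquad\mathbb P(\|h\|_1>2l\Lambda)\le2^{-l}.$$

Together, the theorems give a radius for the full estimation error in the communication model of [1]. In the next statement time is absolute, and every server starts with one sample.

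***Corollary* 1.** Activate edges uniformly at random on a connected graph with $M\ge2$. Let $\delta\le1/2$, and suppose that $\tau\triangleq\lceil\log(4M(t+1)^3/\delta)/(1-\lambda_2)\rceil\le t$. For every sampling rule and every fixed $n\ge1$, the probability that $\min_in_i(t-\tau)\ge n$ and

$$|\gamma_m(t)-\mu|>\frac C{\sqrt n}\Big(\min\Big\{\sqrt M,\ \log^2M\,\log\frac1\delta\Big\}+\sqrt{\log M\,\log\frac1\delta}\Big)$$

is at most $\delta$, where $C$ is a universal constant.

***Remark* 5.** This radius is never of larger order than $\sqrt{M\log(1/\delta)/n}$, and it needs no catch-up rule. The graph enters only through the delay $\tau$ at which the counts are read.

## V. Numerical Results

The table evaluates Theorem 1 and compares it with the sum of the single-vertex bounds of [5] on the complete graph. The entries come from the formulas, not from simulation.

| $M$ | $\max\lVert h\rVert_1$ | Bound from [5] | $\max\lVert h\rVert_2^2$ | Bound from [5] |
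|---|---|---|---|---|
| $5$ | 2.46 | 3 | 1.56 | 2 |
| $10^2$ | 11.27 | 50.5 | 2.53 | 25.75 |
| $10^4$ | 112.8 | 5000.5 | 4.00 | 2500.75 |

For the fraction $c=0.067$ used in [1], the effective size $N$ never exceeds $222$.

## VI. Conclusion

Pairwise averaging can amplify adaptive sampling error by a factor of order $\min\{\sqrt M,1/c\}$, and by no more. The cause is an exact maximal inequality whose extremal case is a round-robin schedule. Random activation lowers the factor to $O(\log^2M)$ on every graph. We do not know whether the square in this last bound is needed.

## Appendix A: Proof of Theorem 1

Let $D_s$ be the number of downward steps that a simple symmetric random walk started at $s\ge0$ takes until it first reaches $0$. Then $D_0=0$, $D_s\ge s$, and $D_s$ is a sum of $s$ independent copies of $D_1$. Conditioning on the first step gives, for $s\ge1$ and bounded $\phi$,

$$\mathbb E\phi(D_s)=\tfrac12\mathbb E\phi(D_{s-1}+1)+\tfrac12\mathbb E\phi(D_{s+1}).\tag{5}$$

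Moreover, $D_1>j$ exactly when the walk from $1$ avoids $0$ for $2j$ steps. Hence $\mathbb P(D_1>j)=a_j$ [10, Ch. III].

**Upper bound.** For each $i\in J$, choose $t_i$ with $p_i(t_i)=h_i$. Run the schedule forwards on a vector $y$ that starts at zero, and deposit one unit at each $i\in J$ at time $t_i$. By linearity, $y_m(T)=\sum_{i\in J}h_i$.

Treat simultaneous deposits one at a time. Call a server *fresh* if it has not yet received a deposit, and write $y(S)=\sum_{i\in S}y_i$. We claim that after $j$ deposits, every set $S$ of $s$ servers, of which $b$ are fresh, satisfies

$$y(S)\le f_j(s,b)\triangleq\mathbb E\min\{j,\ D_s-b\}.\tag{6}$$

Initially both sides vanish, since $D_s\ge s\ge b$. Note that $f_j(s,b)$ is nondecreasing in $j$ and nonincreasing in $b$. We check that each move preserves (6).

*A deposit.* If the deposit is outside $S$, the left side is unchanged and the right side does not decrease. If it is inside $S$, the left side grows by one and the receiving server stops being fresh. The right side becomes $f_{j+1}(s,b-1)=f_j(s,b)+1$.

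*An average.* Only a pair with $i\in S$ and $i'\notin S$ can change $y(S)$. Suppose first that $i$ is fresh and $i'$ is not. The new value of $y(S)$ is

$$\frac{y(S\setminus\{i\})+y(S\cup\{i'\})}2\le\frac{f_j(s-1,b-1)+f_j(s+1,b)}2=f_j(s,b),$$

where the equality is (5). In every other case, $S'=(S\setminus\{i\})\cup\{i'\}$ has $s$ servers, at least $b$ of them fresh. The new value of $y(S)$ is then $\frac12(y(S)+y(S'))\le f_j(s,b)$.

This proves (6). Taking $S=\{m\}$ gives

$$\sum_{i\in J}h_i\le\mathbb E\min\{k,D_1\}=\sum_{j<k}\mathbb P(D_1>j)=A_k.$$

**Equality.** For $0\le s\le l$, let $g(l,s)$ be the mass on $S=\{l-s+1,\dots,l\}$ after sweep $l$. Then $g(l,0)=0$ and $g(l,l)=1$.

For $1\le s<l$, the last pair of sweep $l$ that crosses the boundary of $S$ is $(l-s,l)$. Consider the moment just before this pair is averaged. The set $S\setminus\{l\}$ has not been touched in this sweep, so it has mass $g(l-1,s-1)$. The mass of $S\cup\{l-s\}$ will not change again in this sweep, so it equals $g(l,s+1)$. Thus

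$$g(l,s)=\tfrac12g(l-1,s-1)+\tfrac12g(l,s+1).$$

By (5), $\mathbb P(D_s\ge l)$ satisfies the same recursion, and it has the same boundary values. Induction upwards in $l$ and downwards in $s$ yields

$$g(l,s)=\mathbb P(D_s\ge l).\tag{7}$$

Hence server $l$ has peak weight at least $g(l,1)=a_{l-1}$. Inequality (4) with $k=M$ forces equality for every $l$. ∎

## Appendix B: Proof of Theorem 2(a) and 2(b)

We condition on the schedule and use the following fact [11, Theorem 6.10]. If $F$ is a convex, $\beta$-Lipschitz function of independent $[0,1]$-valued variables, then

$$\mathbb P(F>\mathbb EF+x)\le e^{-x^2/(2\beta^2)}\quad\text{for all }x>0.\tag{8}$$

**Decomposition.** Let $\varepsilon_{i,r}=\frac1r\sum_{s\le r}(Z_{i,s}-\mu_i)$. Set $u_{i,r}=p_i(t+1)/(r+1)$ if server $i$ takes its $(r+1)$-th sample in slot $t$ of the window, and $u_{i,r}=0$ otherwise. That sample changes $\theta_i$ by $(Z_{i,r+1}-\mu_i-\varepsilon_{i,r})/(r+1)$. Therefore $Y=Y_1-Y_2$, where

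$$Y_1=\sum_{i,r}u_{i,r}(Z_{i,r+1}-\mu_i),\qquad Y_2=\sum_{i,r}u_{i,r}\varepsilon_{i,r}.$$

Let $\mathcal U$ be the set of arrays $u$ produced by all deterministic count trajectories that satisfy (2). This set is finite, because the counts are bounded in terms of the elapsed absolute time. On $\mathcal E$, the realized array lies in $\mathcal U$. Suppose that $\|u\|_2^2\le v$ for all $u\in\mathcal U$.

Each coefficient of $Y_1$ is determined before its sample is revealed. By Hoeffding's lemma, $\mathbb E\exp(\lambda Y_1-\lambda^2\|u\|_2^2/8)\le1$ for all real $\lambda$. Hence

$$\mathbb P(\mathcal E\cap\{|Y_1|>\sqrt{vL/2}\})\le2e^{-L}.$$

On $\mathcal E$ we also have

$$|Y_2|\le F\triangleq\max_{u\in\mathcal U}\Big|\sum_{i,r}u_{i,r}\varepsilon_{i,r}\Big|.$$

The function $F$ is convex in the samples. By Hardy's inequality, the map from a sequence to its running averages has $\ell_2$ operator norm at most $2$, so $F$ is $2\sqrt v$-Lipschitz. By (8), $F\le\mathbb EF+2\sqrt{2vL}$ except with probability $e^{-L}$. Since $2\sqrt2+1/\sqrt2<4$,

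$$\mathbb P(\mathcal E\cap\{|Y|>\mathbb EF+4\sqrt{vL}\})\le\delta.\tag{9}$$

It remains to bound $v$ and $\mathbb EF$. We use the telescoping estimates

$$\sum_{r\ge n}\frac1{(r+1)^2}\le\frac1n,\qquad\sum_{r\ge n}\frac1{\sqrt r\,(r+1)}\le\frac2{\sqrt n}.\tag{10}$$

**Part (a).** Every $u\in\mathcal U$ satisfies $0\le u_{i,r}\le h_i/(r+1)$ and vanishes for $r<n$. Also, $\mathbb E|\varepsilon_{i,r}|\le1/(2\sqrt r)$. By (10), we may take $v=\|h\|_2^2/n$, and $\mathbb EF\le\|h\|_1/\sqrt n$. Now apply (9).

**Part (b).** If $N=M$, the claim follows from part (a) and Remark 1. Otherwise $N=\lfloor c^{-2}\rfloor$. Put $q(t)=n+\lfloor ct\rfloor$. Since $c^{-2}<N+1$, the sequence $q$ takes each value at most $\lceil1/c\rceil\le\lfloor\sqrt N\rfloor+1\le2\sqrt N$ times.

Let $J$ consist of the $N$ servers with the largest peak weights. By Remark 1 and (10), they contribute at most $B_N/n\le(1+\log N)/n$ to $\|u\|_2^2$. By (4), every other server has $h_i\le A_N/N\le2/\sqrt N$. These servers therefore contribute at most

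$$\sum_t\sum_{i\notin J}\frac{p_i(t+1)^2}{(q(t)+1)^2}\le\frac2{\sqrt N}\sum_t\frac1{(q(t)+1)^2}\le\frac4n.$$

So we may take $v=(5+\log N)/n$.

The sequence $(\varepsilon_{i,r})_r$ is a reverse martingale, and Doob's $L^2$ inequality gives

$$\mathbb E\sup_{r\ge q}|\varepsilon_{i,r}|\le1/\sqrt q.\tag{11}$$

Since each $p(t+1)$ is a probability vector,

$$\mathbb EF\le\sum_t\sum_i\frac{p_i(t+1)}{q(t)+1}\,\mathbb E\sup_{r\ge q(t)}|\varepsilon_{i,r}|\le\sum_t\frac1{\sqrt{q(t)}\,(q(t)+1)}\le4\sqrt{\frac Nn}.$$

Substituting both bounds into (9) proves (b). ∎

## Appendix C: Proof of Theorem 2(c)

Let $R=\lfloor\sqrt N\rfloor$, so that $cR\le1$ and $R\ge\sqrt N/2$. Let all observations be Bernoulli$(1/2)$, and let every server open the window with exactly $3n$ samples.

Use the round-robin schedule on $R^2$ servers. In its reversed description, insert a pause of $n$ idle slots after sweep $j^2$, for each $j=1,\dots,R$. If $n\ge M^2$, then $T\le2Rn$, so $n+\lfloor cT\rfloor\le3n$ and $\mathcal E$ always holds.

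The groups $G_j=\{j^2-j+1,\dots,j^2\}$ are disjoint. For $i\in G_j$, let $w_i$ be the weight of server $i$ during pause $j$. By (7), and since $D_j$ is a sum of $j$ independent copies of $D_1$,

$$\sum_{i\in G_j}w_i=\mathbb P(D_j\ge j^2)\ge1-(1-a_{j^2-1})^j\ge1-e^{-1/2}>\tfrac13.$$

Summing over $j$, with Cauchy–Schwarz inside each group for the second bound, gives

$$\|w\|_1\ge\frac{\sqrt N}6,\qquad\|w\|_2^2\ge\sum_{j\le R}\frac1{9j}\ge\frac{\log(N+1)}{18}.\tag{12}$$

In both rules below, a server of $G_j$ either takes $n$ samples during pause $j$ or takes none, and there is no other sampling. Taking the samples changes $\theta_i$ by one quarter of the difference between their mean and $\theta_i(0)$. Let $\xi_i,\xi_i'$ be independent standard normal variables.

**Adaptive rule.** Server $i$ samples if and only if $\theta_i(0)>1/2$. By the central limit theorem, as $n\to\infty$, $\sqrt n\,Y$ converges in distribution to

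$$\frac18\Big(\sum_iw_i\mathbb 1\{\xi_i>0\}\,\xi_i'-\frac X{\sqrt3}\Big),\qquad X\triangleq\sum_iw_i\xi_i^+.$$

We have $\mathbb EX=\|w\|_1/\sqrt{2\pi}$ and $\mathbb EX^2\le\|w\|_1^2/2$. The Paley–Zygmund inequality gives $\mathbb P(X>\mathbb EX/2)\ge1/(4\pi)$. Given $\xi$, the first sum is symmetric, so it is nonpositive with probability at least $1/2$.

Hence, with probability at least $1/(8\pi)>1/30$, the limit is below $-\|w\|_1/(16\sqrt{6\pi})<-\sqrt N/420$. This proves the first bound for large $n$.

If sampling before the window is non-adaptive, then $\mathbb E\gamma_i(0)=\mu$ for all $i$. In that case

$$\mathbb E\gamma_m(T)-\mu=-\tfrac14\|w\|_1\,\mathbb E\big(\theta_1(0)-\tfrac12\big)^+=-\Omega(\sqrt{N/n}),$$

as stated in Remark 3.

**Non-adaptive rule.** Every server in every group samples. Then $\sqrt n\,Y$ converges to a centered normal variable with variance $\|w\|_2^2/48\ge\log(N+1)/864$. For $\delta\le1/30$, we have $\mathbb P(|\xi_1|>\sqrt{\log(1/\delta)})>\delta$. Since $\sqrt{864}<30$, the second bound follows for large $n$. ∎

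## Appendix D: Proofs of Theorem 3 and Corollary 1

The following lemma is a standard consequence of Rota's reverse martingale argument [12].

***Lemma* 1.** If $W$ is a symmetric stochastic $M\times M$ matrix, then $\Gamma_{ij}\triangleq\sup_{t\ge0}W^t(i,j)$ has row sums at most $\kappa\triangleq2(1+\log M)$.

*Proof.* Let $(X_t)$ be the Markov chain with kernel $W$ and uniform $X_0$. Fix $i$. Then $U_t=W^t(i,X_t)$ is a reverse martingale in $[0,1]$ with mean $1/M$. Integrating Doob's bound $\mathbb P(\sup_tU_t>x)\le\min\{1,1/(Mx)\}$ gives $\mathbb E\sup_tU_t\le(1+\log M)/M$.

Since $W^{2t}(i,j)=\mathbb E[U_t\mid X_0=j]$, we get $\sum_j\sup_tW^{2t}(i,j)\le1+\log M$. The odd powers obey the same bound, because $W^{2t+1}=W^{2t}W$ and $W$ is stochastic. ∎

**Proof of Theorem 3.** Write $x(s)=p(T-s)$. Then $x(s+1)=V_sx(s)$, where the $V_s$ are i.i.d. with mean $W$. We prove the expectation bound for an arbitrary initial probability vector $x(0)$.

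Define entrywise

$$y(s)=\sqrt{x(s)},\qquad y^*(s)=\max_{s'\le s}y(s'),\qquad\eta(s)=y^*(s)-y^*(s-1),$$

with $y^*(-1)=0$. Let $z(0)=\eta(0)$ and $z(s+1)=Wz(s)+\eta(s+1)$. The vector $z(s)$ is nonnegative and is determined by $V_0,\dots,V_{s-1}$. We use the positive semidefinite form

$$\begin{aligned}\Psi(f,g)&\triangleq\langle f(T),g(T)\rangle+\sum_{s<T}\langle f(s),(I-W^2)g(s)\rangle\\&=\langle f(0),g(0)\rangle+\sum_{s<T}\big[\langle f(s+1),g(s+1)\rangle-\langle Wf(s),Wg(s)\rangle\big].\end{aligned}$$

*Step 1: $\mathbb E\Psi(y,y)\le1+2\log M$.* We have $\|y(T)\|_2^2=1$ and $I-W^2\preceq2(I-W)$. If $V_s$ averages the masses $\alpha$ and $\beta$, then $2\langle y(s),(I-V_s)y(s)\rangle=(\sqrt\alpha-\sqrt\beta)^2$. By Pinsker's inequality, this move raises the entropy of $x$ by at least

$$\frac{(\alpha-\beta)^2}{2(\alpha+\beta)}\ge\frac{(\sqrt\alpha-\sqrt\beta)^2}2,$$

where $0/0=0$. The total rise in entropy is at most $\log M$. Taking expectations proves the claim.

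*Step 2: $\mathbb E\Psi(y,z)\ge\frac12\mathbb E\|h\|_1$.* Concavity of the square root gives $y(s+1)\ge V_sy(s)$ entrywise. Since $Wz(s)\ge0$ and $V_s$ is independent of the past,

$$\mathbb E\langle y(s+1),z(s+1)\rangle\ge\mathbb E\langle Wy(s),Wz(s)\rangle+\mathbb E\langle y(s+1),\eta(s+1)\rangle.$$

Thus $\mathbb E\Psi(y,z)\ge\mathbb E\sum_s\langle y(s),\eta(s)\rangle$. Whenever $\eta_i(s)>0$ we have $y_i(s)=y_i^*(s)$. Hence $y_i(s)\eta_i(s)\ge\frac12\big(y_i^*(s)^2-y_i^*(s-1)^2\big)$, and these terms sum over $s$ to $h_i/2$.

*Step 3: $\Psi(z,z)\le\kappa\|h\|_1$.* Expand $z(s)=\sum_{s'\le s}W^{s-s'}\eta(s')$ in the second expression for $\Psi$. Since $\eta\ge0$ and $\sum_s\eta_i(s)=\sqrt{h_i}$,

$$\Psi(z,z)=\sum_{s,s'}\langle\eta(s),W^{|s-s'|}\eta(s')\rangle\le\sum_{i,j}\Gamma_{ij}\sqrt{h_ih_j}\le\kappa\|h\|_1.$$

The last inequality uses Lemma 1 and the symmetry of $\Gamma$.

Cauchy–Schwarz for the form $\mathbb E\Psi$ now gives

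$$\tfrac14(\mathbb E\|h\|_1)^2\le(1+2\log M)\,\kappa\,\mathbb E\|h\|_1,$$

so $\mathbb E\|h\|_1\le\Lambda$.

For the tail bound, let $\sigma_l$ be the first $s\le T$ with $\|y^*(s)\|_2^2>2l\Lambda$, if there is one. In particular $\sigma_0=0$. When $\sigma_l$ exists,

$$\|h\|_1\le2l\Lambda+\sum_i\max_{\sigma_l\le s\le T}x_i(s).$$

By the expectation bound started from $x(\sigma_l)$ and Markov's inequality, the last sum exceeds $2\Lambda$ with conditional probability at most $1/2$. Induction on $l$ completes the proof. ∎

**Proof of Corollary 1.** We may assume $n\le t+1$. Apply (3) to the window $[t-\tau,t]$, and let $p$ be the weight vector at its start. Since (1) preserves $\sum_i(\gamma_i-\theta_i)=0$,

$$\gamma_m(t)-\mu=\Big\langle p-\tfrac1M\mathbf 1,\gamma(t-\tau)\Big\rangle+\frac1M\sum_i\big(\theta_i(t-\tau)-\mu_i\big)+Y.$$

Each $W_s$ is an orthogonal projection with mean $W$, so $\mathbb E\|p-\frac1M\mathbf 1\|_2^2\le\lambda_2^\tau$, as in [13]. Also, $\|\gamma(t-\tau)\|_2\le\sqrt M(t+1)$. By Markov's inequality, the first term is at most $(t+1)^{-1/2}\le n^{-1/2}$ in absolute value, except with probability $\delta/4$.

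When all counts are at least $n$, the second term is bounded in absolute value by $\frac1M\sum_i\max_{n\le r\le t+1}|\varepsilon_{i,r}|$. This function of the samples is convex and $n^{-1/2}$-Lipschitz. By (8) and (11), it is at most $(1+\sqrt{2\log(4/\delta)})/\sqrt n$, except with probability $\delta/4$.

For $Y$, apply Theorem 2(a) with $c=0$ at level $\delta/4$. Theorem 1 gives $\|h\|_2^2\le1+\log M$ and $\|h\|_1\le2\sqrt M$. Theorem 3 gives $\|h\|_1\le2\Lambda\lceil\log_2(4/\delta)\rceil$, except with probability $\delta/4$. A union bound finishes the proof. ∎
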